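# Clipped XConv: Unbiased multi-channel trace estimation with optimal crosstalk

Claude

*Autonomous unpublished manuscript*

## Abstract

XConv reduces the memory needed to train convolutional networks by estimating the traces of all blocks of a matrix from $r$ block-sparse Gaussian probing vectors. Its error bound adds up the norms of all interfering blocks and requires $rp^2$ to be large, where $p$ is the probability that a block of a probe is nonzero. Whether lowering $p$ helps was left open. We show that it does not reduce the crosstalk of the original estimator, and we give an estimator for which it does. Using the same probes and stored data, we clip the responses at each pixel to their median magnitude and rescale. The result is exactly unbiased. Its error is sub-Gaussian in the stated confidence range, and its crosstalk term is the Euclidean norm of the interfering blocks *after the $\lfloor 1/(8p)\rfloor$ largest are deleted*. Only $rp$ has to be large. With several sparsity levels, every interfering block counts at most as much as the block being estimated, up to a logarithmic factor. Lower bounds against all adaptive algorithms show that, for large images, both guarantees are optimal up to constants.

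## 1 Introduction

The weight gradient of a convolutional layer consists of traces, one for each kernel offset and each pair of input and output channels. Thatipelli et al. (2021) use this to avoid storing activations. Their method, XConv, keeps $r$ random projections of each input and recovers the traces with a multi-channel version of the estimator of Hutchinson (1989). Because the channels share the projections, each estimate is disturbed by the other channels. To limit this crosstalk, XConv includes each channel in a probe only with some probability $p$.

The main theorem of that paper bounds the resulting error, but its crosstalk term does not decrease with $p$, and the authors leave the benefit of sparsity unproved. The other available guarantees cover two extremes. With dense probes, the bounds of Cortinovis & Kressner (2022) charge every estimate for the energy of all channels. Probing one channel at a time, as in partial trace estimation (Chen & Cheng, 2022; Chen et al., 2023), removes the crosstalk but multiplies the remaining variance by the number of channels. For scalars, CountSketch (Charikar et al., 2002) does better by taking a median, which ignores the largest interferers. For traces, the median of the single-probe estimates converges to the wrong value, because Gaussian quadratic forms are skewed.

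We obtain a guarantee of the CountSketch type for traces, with no bias. The key fact is that clipping a vector at one of its own order statistics is a map with constant divergence.

**Practical implications.** The forward pass and the stored data are those of XConv. Only the last step of the backward pass changes, and its operation count keeps the same order. The gain is largest when the channels differ widely in scale. Our results are theoretical, and we report no training experiments.

**Contributions.**

- We give an unbiased estimator for the XConv probes whose error bound omits the largest interfering blocks and combines the others in Euclidean norm. It requires $rp$, rather than $rp^2$, to exceed a logarithm (Theorem 1). The original estimator cannot satisfy this bound (Proposition 2).
- We select the sparsity from the data without introducing bias. Up to constants, the resulting bound is never worse than that of dense or channel-by-channel probing. It can be smaller than both by nearly the square root of the number of channels (Theorem 2).
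- We prove a lower bound for every profile of block norms, valid for adaptive, nonlinear and biased algorithms (Theorem 3 and Corollary 1).

**Outline.** Section 2 explains the idea. Section 3 states the results, and Section 4 gives the training algorithm. Section 5 discusses related work. All proofs are in the appendix.

## 2 Overview of clipped XConv

Sparsity does not lower the crosstalk variance of an average over probes. When $p$ is halved, each probe carries half as much interference, but each channel also appears in half as many probes. What sparsity changes is where the interference lies. A few strong channels spoil only a minority of the probes, so a robust estimator can ignore them.

Clipping the responses provides this robustness, but it also shrinks the signal. By Gaussian integration by parts, the shrinkage factor is the expected fraction of responses that are not clipped. For a fixed threshold, this fraction is unknown and varies between pixels. If the threshold at each pixel is the $h$-th smallest of the $d$ magnitudes observed there, the fraction is exactly $h/d$. Dividing by $h$ instead of $d$ then removes the bias.

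## 3 Theory

We first treat one block under arbitrary independent noise. The crosstalk will then play the role of the noise. Throughout, $N$ is the number of pixels, $\mathbf y[i]$ is the $i$-th entry of $\mathbf y$, and $\log$ is the natural logarithm.

### Single channel case

Given $d\ge1$ probes $\mathbf z_j\in\mathbb R^N$ and responses $\mathbf y_j\in\mathbb R^N$, set $h=\lceil d/2\rceil$. Let $\tau_i$ be the $h$-th smallest of $|\mathbf y_1[i]|,\dots,|\mathbf y_d[i]|$. The *clipped trace estimator* is

$$
\widehat G=\frac1h\sum_{j=1}^d\sum_{i=1}^N \mathbf z_j[i]\,\operatorname{clip}(\mathbf y_j[i],\tau_i),
\qquad \operatorname{clip}(y,\tau)=\max\{-\tau,\min\{y,\tau\}\}. \tag{1}
$$

**Proposition 1.** *Let $\mathbf A\in\mathbb R^{N\times N}$ and $\mathbf y_j=\mathbf A\mathbf z_j+\mathbf w_j$. Assume that the $\mathbf z_j$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I_N)$, and that the $\mathbf w_j$ are i.i.d., square integrable and independent of the probes. Then $\mathbb E\widehat G=\operatorname{tr}(\mathbf A)$.*

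*Suppose also that $Q\ge\|\mathbf A\|_F^2$ satisfies $\mathbb P(\|\mathbf y_1\|_2^2>Q)\le 1/4$. Then for $0<t\le d/32$, with probability at least $1-3e^{-t}$,*

$$
|\widehat G-\operatorname{tr}(\mathbf A)|\le 7.5\sqrt{Qt/d}.
$$

The bound does not involve $N$, and it depends on the noise only through one quantile.

### Multi-channel case

Let $\mathbf A$ have blocks $\mathbf A^{m,n}\in\mathbb R^{N\times N}$, where $m\le C_{\rm out}$ indexes output channels and $n\le C_{\rm in}$ indexes input channels. For $\delta\in(0,1)$, write

$$
a_{m,n}=\|\mathbf A^{m,n}\|_F,\qquad L=\log\frac{4C_{\rm in}C_{\rm out}}{\delta}.
$$

We use the XConv probes $\mathbf z_1,\dots,\mathbf z_r\in\mathbb R^{NC_{\rm in}}$. Their blocks $\mathbf z_{n,j}$ are independent, standard Gaussian with probability $p_n>0$, and zero otherwise. Put

$$
J_n=\{j:\mathbf z_{n,j}\ne\mathbf 0\},\qquad d_n=|J_n|,\qquad p=\min_n p_n,\qquad \mathbf y^m_j=(\mathbf A\mathbf z_j)_m=\sum_k\mathbf A^{m,k}\mathbf z_{k,j}.
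$$

The original estimator is $\widetilde G^{m,n}=d_n^{-1}\sum_{j\in J_n}\mathbf z_{n,j}^\top\mathbf y^m_j$. Theorem 1 of Thatipelli et al. (2021) states that, with probability at least $1-\delta-3C_{\rm in}e^{-rp^2/2}$, for all $m,n$,

$$
|\widetilde G^{m,n}-\operatorname{tr}(\mathbf A^{m,n})|\le c\Big(a_{m,n}+\sum_{k\ne n}\sqrt{p_k}\,a_{m,k}\Big)\sqrt{\frac{L}{rp_n}}+\frac{cL}{rp_n}\sum_k\|\mathbf A^{m,k}\|_2, \tag{2}
$$

where $c$ is an absolute constant. The next calculation shows that no sharper analysis can make the crosstalk of this estimator decrease with $p$.

**Proposition 2.** *If all $p_k$ equal $p$, then*

$$
\mathbb E\big[(\widetilde G^{m,n}-\operatorname{tr}\mathbf A^{m,n})^2\,\big|\,d_n\ge1\big]\ge\frac{1-e^{-rp}}{r}\,V(p),
$$

*where*

$$
V(p)=\frac{\|\mathbf A^{m,n}+(\mathbf A^{m,n})^\top\|_F^2}{2p}+\sum_{k\ne n}a_{m,k}^2 .
$$

*For $p=1$ the mean squared error equals $V(1)/r$. For fixed $p$, the variable $\sqrt r\,(\widetilde G^{m,n}-\operatorname{tr}\mathbf A^{m,n})$ converges in distribution to $\mathcal N(0,V(p))$ as $r\to\infty$.*

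We therefore change the estimator. Let $\widehat G^{m,n}$ be (1) applied to the pairs $(\mathbf z_{n,j},\mathbf y^m_j)$ with $j\in J_n$. Both estimators are set to zero when $J_n$ is empty. Define

$$
\sigma_{m,n}^2=a_{m,n}^2+\min_{S}\sum_{k\notin S\cup\{n\}}p_k\,a_{m,k}^2, \tag{3}
$$

where $S$ ranges over sets of input channels with $n\notin S$ and $\sum_{k\in S}p_k\le1/8$. The estimator does not need to know $S$.

**Theorem 1.** *For every $\mathbf A$, the following hold.*

*(a) If $rp\ge64L$, then with probability at least $1-\delta$, for all $m,n$,*

$$
|\widehat G^{m,n}-\operatorname{tr}(\mathbf A^{m,n})|\le 30\,\sigma_{m,n}\sqrt{\frac{L}{rp_n}}. \tag{4}
$$

*(b) For every $r$, conditionally on any nonempty $J_n$, the estimator $\widehat G^{m,n}$ is unbiased and*

$$
\operatorname{Var}(\widehat G^{m,n}\mid J_n)\le\frac{4}{d_n}\Big(6\sigma_{m,n}^2+e^{-d_n/8}\sum_{k\neq n}a_{m,k}^2\Big).
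$$

Taking $S=\emptyset$ shows that (4) is at most a constant times the first term of (2). The second term of (2) is absent. Moreover, (2) needs $r\gtrsim p^{-2}\log(C_{\rm in}/\delta)$ to fail with probability $O(\delta)$, whereas (4) needs $r\gtrsim p^{-1}L$.

The main gain comes from $S$. Suppose that all $p_k$ equal $p$. Let $R_{m,n}(p)$ be the sum of $a_{m,k}^2$ over $k\ne n$ with the $s=\lfloor1/(8p)\rfloor$ largest terms deleted. Then (4) reads

$$
|\widehat G^{m,n}-\operatorname{tr}(\mathbf A^{m,n})|\le30\sqrt{\frac Lr\Big(\frac{a_{m,n}^2}{p}+R_{m,n}(p)\Big)}. \tag{5}
$$

Each remaining norm is at most $\sum_{k\ne n}a_{m,k}/(s+1)$, so

$$
R_{m,n}(p)^{1/2}\le\sqrt{8p}\,\sum_{k\ne n}a_{m,k}.
$$

Thus the crosstalk term of (2) is multiplied by $O(\sqrt p)$ for every matrix. The gain can also be unbounded. With $p=1/8$, making one interfering block arbitrarily large leaves (5) bounded, while the error of $\widetilde G^{m,n}$ grows in proportion to that block.

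### Choosing the sparsity from the data

The best $p$ in (5) depends on the unknown norms and differs between pairs $(m,n)$. We therefore use levels $\ell=0,\dots,K$, where $K\le\lceil\log_2(8C_{\rm in})\rceil$, and positive weights $\omega_\ell$ with $\sum_\ell\omega_\ell\le1$. Level $\ell$ has a pilot group and a main group. Each group has $r_\ell=\lfloor\omega_\ell r/2\rfloor$ probes with sampling probability $2^{-\ell}$. All probes are independent and are drawn in advance.

For a pair $(m,n)$, consider the pilot probes of level $\ell$ that contain channel $n$. Let $\widehat Q_\ell$ be the least $x\ge0$ such that at most a fraction $5/24$ of them have $\|\mathbf y_j^m\|_2^2>x$. If there are no such probes, set $\widehat Q_\ell=\infty$. Select the first level that minimizes $2^\ell\widehat Q_\ell/r_\ell$, and let $\widehat G_\star^{m,n}$ be the clipped estimator of its main group.

**Theorem 2.** *Conditionally on the selected main group containing channel $n$, the estimator $\widehat G_\star^{m,n}$ is unbiased. There are absolute constants $c,c'$ with the following properties.*

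*(a) If $\omega_\ell r\ge c\,2^\ell L$ for all $\ell$, then with probability at least $1-\delta$, for all $m,n$,*

$$
|\widehat G_\star^{m,n}-\operatorname{tr}(\mathbf A^{m,n})|^2\le\frac{cL}{r}\min_{\ell}\frac{2^\ell a_{m,n}^2+R_{m,n}(2^{-\ell})}{\omega_\ell}.
$$

*(b) Take $K=\lceil\log_2(8C_{\rm in})\rceil$ and $\omega_\ell=\frac15\big(2^{-\ell}+2^{\ell-K}+\frac1{K+1}\big)$. If $r\ge c'C_{\rm in}L$, then with probability at least $1-\delta$, for all $m,n$,*

$$
|\widehat G_\star^{m,n}-\operatorname{tr}(\mathbf A^{m,n})|^2\le\frac{c'L}{r}\min\Big\{\sum_ka_{m,k}^2,\ \ C_{\rm in}a_{m,n}^2,\ \ \log(2C_{\rm in})\sum_k\min(a_{m,k}^2,a_{m,n}^2)\Big\}. \tag{6}
$$

The first two entries of the minimum are the bounds for dense and channel-by-channel probing. The third can be much smaller than both. For example, let $a_{m,k}^2=2^{-k}$ and $n=\lceil\log_2C_{\rm in}\rceil$. The first two entries are then of order $C_{\rm in}a_{m,n}^2$, and the third is of order $a_{m,n}^2\log^2C_{\rm in}$.

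### Lower bounds

An *$r$-probe algorithm* accesses $\mathbf A$ through $r$ products $\mathbf z\mapsto\mathbf A\mathbf z$. It may be randomized, and each probe may depend on earlier responses. Fix positive numbers $a_n$ and $\varepsilon_n$ for $n\le C_{\rm in}$, all known to the algorithm. We say that it *meets the tolerances $\varepsilon_n$ on the profile $a_n$* if, for every $\mathbf A$ with $\|\mathbf A^{m,n}\|_F\le a_n$ for all $m,n$, with probability at least $1-\delta$ it estimates every $\operatorname{tr}(\mathbf A^{m,n})$ to within $\varepsilon_n$.

**Theorem 3.** *Let $\delta\le1/12$, $H_n=a_n^2/\varepsilon_n^2$ and $H=\sum_nH_n$. If $N$ is sufficiently large in terms of $\delta$, $C_{\rm out}$ and $(H_n)$, then every $r$-probe algorithm that meets the tolerances satisfies*

$$
r\ge\frac1{10}\sum_nH_n\log\frac{C_{\rm out}H}{6\delta H_n}.
$$

**Corollary 1.** *Let $C_{\rm out}\ge C_{\rm in}$ and $\delta\le1/12$, and fix $r\ge1$ and $\kappa>0$. Suppose that, for arbitrarily large $N$, some $r$-probe algorithm meets the tolerances $\varepsilon_n$ on the profile $a_n$.*

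*(a) Let the profile be arbitrary, let $1/(8C_{\rm in})<p\le1$, and define $R_n(p)$ from the profile as in (5). If $\varepsilon_n^2=\kappa\frac Lr\big(a_n^2/p+R_n(p)\big)$, then $\kappa\ge1/960$.*

*(b) If $a_n^2=2^{-n}$ and $\varepsilon_n^2=\kappa\frac Lr\sum_k\min(a_k^2,a_n^2)$, then $\kappa\ge\log(1+C_{\rm in}/2)/960$.*

The bounds (5) and (6) are nondecreasing in the block norms, so they supply tolerances of these forms. Part (a) says that on no profile can the bounds (5) all be improved by more than a constant factor, even by an adaptive algorithm designed for that profile. Part (b) says that the factor $\log(2C_{\rm in})$ in (6) is necessary.

## 4 Stochastic optimization with clipped trace estimation

Let $\mathbf X^n,\delta\mathbf Y^m\in\mathbb R^{N\times B}$ be the input and residual channels for a batch of size $B$. The gradient for a kernel weight is $\operatorname{tr}(\mathbf A^{m,n})$ with $\mathbf A^{m,n}=\mathbf T\,\delta\mathbf Y^m(\mathbf X^n)^\top$, where $\mathbf T$ is the circular shift associated with that weight. A shift only permutes pixels, so it commutes with the clipping in (1). One clipped array therefore serves all kernel offsets.

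**Algorithm 1 (clipped XConv layer).**

*Forward pass.* Compute the convolution. Draw $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_r)$, and store its seed together with $\overline{\mathbf X}=\mathbf Z^\top\mathbf X$.

*Backward pass.* Regenerate $\mathbf Z$. For each $m$, form $\delta\mathbf Y^m\overline{\mathbf X}^\top\in\mathbb R^{N\times r}$. Then, for each $n$ with $d_n\ge1$:

1. Keep the columns indexed by $J_n$.
2. Clip each row at its $\lceil d_n/2\rceil$-th smallest magnitude, and call the resulting columns $\mathbf u_j$.
3. For each shift $\mathbf T$, return $\lceil d_n/2\rceil^{-1}\sum_{j\in J_n}\mathbf z_{n,j}^\top\mathbf T\mathbf u_j$.

With linear-time selection, step 2 takes $O(Nd_n)$ operations, the same order as step 3 for a single shift. Unlike in XConv, the last step is no longer one dense matrix product over all channels, so the running time will depend on the implementation.

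## 5 Related work

The problem and the probe distribution are due to Thatipelli et al. (2021). For linear estimators, the relevant tools are tail bounds for Gaussian quadratic forms (Cortinovis & Kressner, 2022), and Proposition 2 limits what they can give. Deflation methods (Meyer et al., 2021; Epperly et al., 2023; Chen et al., 2023) remove dominant singular directions. For a general matrix they need further products with it or with its transpose, which are unavailable once the activations have been discarded. Halikias et al. (2026) study the limits of transpose-free access. Compression that computes principal directions of the activations (Li et al., 2026) uses more than such products and is outside our lower bound.

Error bounds that omit the largest coordinates come from CountSketch (Charikar et al., 2002; Minton & Price, 2014), which gives a guarantee of the type (5) when $N=1$. Block versions estimate the norms of blocks (Price, 2011), rather than their traces. Proposition 1 is related to regression with oblivious outliers (d'Orsi et al., 2021), where the whole coefficient vector is estimated and the sample size must exceed the dimension.

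That a nonlinearity only rescales the correlation with a Gaussian input goes back to Bussgang (1952), and we use it in the form of Stein (1981). Priority sampling (Duffield et al., 2007) also obtains exact unbiasedness from an order-statistic threshold, by a different mechanism. The change of variables in Lemma 2 is a classical method of Gaussian analysis (Ramer, 1974; Üstünel & Zakai, 2000). Our lower bound handles adaptivity by rotation invariance, as in Simchowitz et al. (2018). Liaw et al. (2026) use a similar product of conditional probabilities in a lower bound for diagonal entries.

## 6 Conclusion and future work

Sparse probing reduces crosstalk once the responses are clipped at their median magnitude, and this clipping introduces no bias. For a common sampling probability, the resulting bound is optimal on every profile of block norms in the sense of Corollary 1. We have not optimized the constants. The lower bound uses large $N$ and matrices of high rank, so better bounds may hold for small batches. The effect on network training remains to be measured.

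## A Appendix

We use the following standard facts.

**Stein identities** (Stein, 1981; Bellec & Zhang, 2021, Theorem 2.1 and (2.6)). Let $\mathbf z$ be standard Gaussian in $\mathbb R^\nu$, let $u:\mathbb R^\nu\to\mathbb R^\nu$ be Lipschitz, and set $\Delta=\langle\mathbf z,u(\mathbf z)\rangle-\operatorname{div}u(\mathbf z)$. Then

$$
\mathbb E\Delta=0,\qquad \mathbb E\Delta^2\le\mathbb E\|u(\mathbf z)\|_2^2+\mathbb E\|\nabla u(\mathbf z)\|_F^2. \tag{7}
$$

**Area formula** (Evans & Gariepy, 1992, Section 3.3). If $\Phi:\mathbb R^\nu\to\mathbb R^\nu$ is Lipschitz and injective, and $f\ge0$ is Borel, then $\int f(\Phi(\mathbf z))\,|\det\nabla\Phi(\mathbf z)|\,d\mathbf z=\int_{\Phi(\mathbb R^\nu)}f$.

**Binomial tails.** If $X$ is binomial with parameters $d$ and $q$, then each of $\mathbb P(X\ge d(q+x))$ and $\mathbb P(X\le d(q-x))$ is at most $e^{-2dx^2}$ for $x>0$ (Hoeffding). Also $\mathbb P(X\le dq/2)\le e^{-dq/8}$ (Chernoff).

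### A.1 Preparation lemmas

**Lemma 1.** *Fix $\mathbf A\in\mathbb R^{N\times N}$ and $\mathbf W\in\mathbb R^{N\times d}$, and let $h=\lceil d/2\rceil$. For $\mathbf Z\in\mathbb R^{N\times d}$, let $u(\mathbf Z)$ be obtained from $\mathbf Y=\mathbf A\mathbf Z+\mathbf W$ by clipping each row at its $h$-th smallest magnitude. Denote the columns of $\mathbf Z$ and $\mathbf Y$ by $\mathbf z_j$ and $\mathbf y_j$.*

*(i) The map $u$ is $\|\mathbf A\|_F$-Lipschitz when its domain and range both carry the norm $\|\mathbf Z\|_{\rm col}=\max_j\|\mathbf z_j\|_2$.*

*(ii) Almost everywhere, $\operatorname{div}u=h\operatorname{tr}(\mathbf A)$ and $\|\nabla u\|_F^2=d\|\mathbf A\|_F^2$.*

*(iii) For every set $J$ of at least $5d/8$ columns, $\|u(\mathbf Z)\|_F^2\le\frac{5d}{|J|}\sum_{j\in J}\|\mathbf y_j\|_2^2$.*

*Proof.* Let $\psi:\mathbb R^d\to\mathbb R^d$ be the clipping map for one row, and let $\mathbf A_{i\cdot}$ be the $i$-th row of $\mathbf A$.

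(i) The $h$-th smallest magnitude is 1-Lipschitz in the $\ell_\infty$ norm. Maxima and minima preserve this property, so $\psi$ is 1-Lipschitz from $\ell_\infty$ to $\ell_\infty$. Hence

$$
|u(\mathbf Z)_{ij}-u(\mathbf Z')_{ij}|\le\max_l|\mathbf A_{i\cdot}(\mathbf z_l-\mathbf z_l')|\le\|\mathbf A_{i\cdot}\|_2\,\|\mathbf Z-\mathbf Z'\|_{\rm col}.
$$

Square and sum over $i$.

(ii) Consider a point $y\in\mathbb R^d$ whose magnitudes are distinct and nonzero. Let $j_*$ be the index of the $h$-th smallest. Near this point, $\psi(y)_j=y_j$ for the $h$ indices of smallest magnitude. For the other indices, $\psi(y)_j=\pm y_{j_*}$ with a locally constant sign, and $j\neq j_*$. The Jacobian $\mathbf D$ of $\psi$ therefore satisfies $\operatorname{tr}\mathbf D=h$ and $\|\mathbf D\|_F^2=d$.

If $\mathbf A_{i\cdot}\ne\mathbf 0$, then row $i$ of $\mathbf Y$ is such a point for all $\mathbf Z$ outside finitely many affine hyperplanes. With $\mathbf D^{(i)}$ the corresponding Jacobian,

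$$
\frac{\partial u_{ij}}{\partial Z_{i'j'}}=D^{(i)}_{jj'}A_{ii'}.
$$

So row $i$ contributes $hA_{ii}$ to the divergence and $d\|\mathbf A_{i\cdot}\|_2^2$ to $\|\nabla u\|_F^2$. If $\mathbf A_{i\cdot}=\mathbf 0$, then row $i$ of $u$ is constant, and the same formulas hold. Sum over $i$.

(iii) In row $i$, at most $h-1\le d/2$ entries have magnitude below the threshold $\tau_i$. Thus at least $|J|-d/2\ge|J|/5$ entries indexed by $J$ have magnitude at least $\tau_i$. This gives $\tau_i^2\le\frac5{|J|}\sum_{j\in J}\mathbf y_j[i]^2$. Now use $\|u(\mathbf Z)\|_F^2\le d\sum_i\tau_i^2$. ∎

The Euclidean Lipschitz constant of $u$ can grow like $\sqrt d$. For this reason the next lemma allows an arbitrary norm.

**Lemma 2.** *Let $u:\mathbb R^\nu\to\mathbb R^\nu$ be $\beta$-Lipschitz for some norm, the same on the domain and the range. Suppose that $\|\nabla u\|_F\le F$ almost everywhere. With $\Delta$ as in (7), for all $U\ge0$ and $t>0$,*

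$$
\mathbb P\Big(|\Delta|>\sqrt{2(U^2+F^2)t}+\beta t\ \text{ and }\ \|u(\mathbf z)\|_2\le U\Big)\le2e^{-t}.
$$

*Proof.* The case $U=F=0$ is trivial, so assume $v=U^2+F^2>0$. Take $\lambda>0$ with $\lambda\beta<1$. Then $\Phi(\mathbf z)=\mathbf z-\lambda u(\mathbf z)$ is Lipschitz and injective. The area formula, applied to the standard Gaussian density, gives

$$
\mathbb E\Big[|\det(\mathbf I-\lambda\nabla u)|\,\exp\big(\lambda\langle\mathbf z,u\rangle-\tfrac12\lambda^2\|u\|_2^2\big)\Big]\le1. \tag{8}
$$

At a point of differentiability, let $\mu_l$ be the complex eigenvalues of $\nabla u$. The spectral radius is bounded by every induced operator norm, so $|\mu_l|\le\beta$. Schur triangularization gives $\sum_l|\mu_l|^2\le F^2$. For complex $|x|<1$ we have $|\log(1-x)+x|\le|x|^2/(2(1-|x|))$. Therefore

$$
\log|\det(\mathbf I-\lambda\nabla u)|=\sum_l\operatorname{Re}\log(1-\lambda\mu_l)\ge-\lambda\operatorname{div}u-\frac{\lambda^2F^2}{2(1-\lambda\beta)}.
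$$

Inserting this in (8) and using Markov's inequality, we obtain for $x>0$

$$
\mathbb P(\Delta>x,\ \|u\|_2\le U)\le\exp\Big(-\lambda x+\frac{\lambda^2v}{2(1-\lambda\beta)}\Big).
$$

Choose $b=\sqrt{v/(2t)}$, $\lambda=1/(\beta+b)$ and $x=(2b+\beta)t=\sqrt{2vt}+\beta t$. Then $1-\lambda\beta=\lambda b$, and the exponent equals $-\lambda(2b+\beta)t+\lambda bt=-t$. The same argument applied to $-u$ bounds the other tail. ∎

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Condition on $\mathbf W=(\mathbf w_1,\dots,\mathbf w_d)$, and view the map $u$ of Lemma 1 as a vector field on $\mathbb R^{Nd}$. By Lemma 1(ii), almost surely

$$
h\,(\widehat G-\operatorname{tr}\mathbf A)=\langle\mathbf Z,u(\mathbf Z)\rangle-\operatorname{div}u(\mathbf Z)=\Delta. \tag{9}
$$

This has conditional mean zero by (7). It is also integrable without the conditioning, because $\|u(\mathbf Z)\|_F\le\|\mathbf Y\|_F$. Hence $\widehat G$ is unbiased.

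Let $J=\{j:\|\mathbf y_j\|_2^2\le Q\}$. The responses are i.i.d., so Hoeffding's inequality gives $\mathbb P(|J|<5d/8)\le e^{-d/32}\le e^{-t}$. Outside this event, Lemma 1(iii) gives $\|u(\mathbf Z)\|_F^2\le5dQ$.

Apply Lemma 2 conditionally on $\mathbf W$ with $U^2=5dQ$, $F^2=dQ$ and $\beta=\sqrt Q$, and then average over $\mathbf W$. With probability at least $1-3e^{-t}$,

$$
|\widehat G-\operatorname{tr}\mathbf A|\le\frac2d\Big(\sqrt{12\,dQt}+\sqrt Q\,t\Big)\le\Big(2\sqrt{12}+\frac2{\sqrt{32}}\Big)\sqrt{\frac{Qt}d}\le7.5\sqrt{\frac{Qt}d}.\qquad∎
$$

*Proof of Proposition 2.* Given a nonempty $J_n$, the estimator is an average of $d_n$ independent copies of

$$
\mathbf z_n^\top\mathbf A^{m,n}\mathbf z_n+\sum_{k\ne n}\mathbf z_n^\top\mathbf A^{m,k}\mathbf z_k.
$$

Here $\mathbf z_n$ is standard Gaussian, and the other $\mathbf z_k$ are independent sparse blocks. The terms are uncorrelated because each $\mathbf z_k$ is symmetric. The first has mean $\operatorname{tr}\mathbf A^{m,n}$ and variance $\frac12\|\mathbf A^{m,n}+(\mathbf A^{m,n})^\top\|_F^2$. The others have mean zero and variance $p\,a_{m,k}^2$. The conditional mean squared error is thus $pV(p)/d_n$, which equals $V(1)/r$ when $p=1$.

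By Jensen's inequality,

$$
\mathbb E[1/d_n\mid d_n\ge1]\ge\frac{\mathbb P(d_n\ge1)}{rp}\ge\frac{1-e^{-rp}}{rp}.
$$

The limit law follows from the central limit theorem given $J_n$, since $d_n/r\to p$ almost surely. ∎

### A.3 Multi-channel result: Proof of Theorem 1

Fix $m,n$ and a minimizer $S$ in (3), and write $\sigma=\sigma_{m,n}$. Condition on $J_n$, with $d=d_n\ge1$. For $j\in J_n$,

$$
\mathbf y^m_j=\mathbf A^{m,n}\mathbf z_{n,j}+\mathbf w_j,\qquad\mathbf w_j=\sum_{k\ne n}\mathbf A^{m,k}\mathbf z_{k,j}.
$$

These variables satisfy the hypotheses of Proposition 1, which gives unbiasedness.

Let $\mathbf y_j'=\sum_{k\notin S}\mathbf A^{m,k}\mathbf z_{k,j}$. Its summands are independent and centered, so $\mathbb E[\|\mathbf y_j'\|_2^2\mid J_n]=\sigma^2$. We have $\mathbf y^m_j=\mathbf y_j'$ unless probe $j$ contains a channel of $S$, which happens with probability at most $1/8$. By Markov's inequality,

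$$
\mathbb P\big(\|\mathbf y^m_j\|_2^2>x\sigma^2\mid J_n\big)\le\frac18+\frac1x\qquad(j\in J_n,\ x>0). \tag{10}
$$

(a) By the Chernoff bound, $d\ge rp_n/2\ge32L$ except with probability $e^{-rp_n/8}\le e^{-L}$. For such $J_n$, (10) lets us apply Proposition 1 with $Q=8\sigma^2$ and $t=L$. With total probability at least $1-4e^{-L}$, the error is at most

$$
7.5\sqrt{\frac{8\sigma^2L}{rp_n/2}}=30\,\sigma\sqrt{\frac{L}{rp_n}}.
$$

Since $4C_{\rm in}C_{\rm out}e^{-L}=\delta$, a union bound over $(m,n)$ proves (4).

(b) All expectations below are conditional on $J_n$. By (7), (9) and Lemma 1(ii),

$$
\operatorname{Var}(\widehat G^{m,n}\mid J_n)\le\frac4{d^2}\big(\mathbb E\|u\|_F^2+d\,a_{m,n}^2\big).
$$

Let $J\subseteq J_n$ consist of the probes that contain no channel of $S$. Hoeffding's inequality gives $\mathbb P(|J|<5d/8)\le e^{-d/8}$.

Condition further on the sets $J_k$ for $k\in S$. They determine $J$ and are independent of the $\mathbf y'_j$. If $|J|\ge5d/8$, Lemma 1(iii) bounds the conditional mean of $\|u\|_F^2$ by $5d\sigma^2$. Otherwise, the inequality $\|u\|_F^2\le\sum_{j\in J_n}\|\mathbf y_j^m\|_2^2$ bounds it by $d(\sigma^2+\sum_{k\in S}a_{m,k}^2)$. Hence

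$$
\mathbb E\|u\|_F^2\le5d\sigma^2+d\,e^{-d/8}\sum_{k\in S}a_{m,k}^2.
$$

The claim follows because $a_{m,n}\le\sigma$. ∎

### A.4 Proof of Theorem 2

The selected level depends only on the pilot groups, which are independent of the main groups. Condition on the pilots and on the sets $J_n$ of all main groups. Theorem 1(b) then gives unbiasedness.

(a) Fix $(m,n)$ and put $t=3L$. If $c$ is large enough, the hypothesis implies $r_\ell\ge\omega_\ell r/4$ and $2^{-\ell}r_\ell\ge576\,t$. Let $\sigma_\ell^2$ be (3) at level $\ell$, so that

$$
2^\ell\sigma_\ell^2=2^\ell a_{m,n}^2+R_{m,n}(2^{-\ell}).
$$

Let $\mathbf y$ be the response, in output channel $m$, to a level-$\ell$ probe conditioned to contain channel $n$. Define

$$
Q_\ell=\min\{x\ge0:\mathbb P(\|\mathbf y\|_2^2>x)\le1/4\}.
$$

Minimality implies $\mathbb P(\|\mathbf y\|_2^2\ge Q_\ell)\ge1/4$.

We first show that $a_{m,n}^2\le8Q_\ell$, and may assume $a_{m,n}>0$. Given the set of channels in the probe, $\mathbf y$ is a centered Gaussian vector. Its conditional moments satisfy $\mathbb E\|\mathbf y\|_2^2\ge a_{m,n}^2$ and $\mathbb E\|\mathbf y\|_2^4\le3(\mathbb E\|\mathbf y\|_2^2)^2$. The Paley–Zygmund inequality yields

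$$
\mathbb P(\|\mathbf y\|_2^2>a_{m,n}^2/8)\ge\frac{(7/8)^2}{3}>\frac14,
$$

which proves the inequality.

At each level, the following three statements hold together with probability at least $1-7e^{-t}$.

1. Both groups have at least $2^{-\ell}r_\ell/2\ge288\,t$ probes that contain channel $n$. By the Chernoff bound, this fails with probability at most $2e^{-t}$.

2. We have $Q_\ell\le\widehat Q_\ell\le24\sigma_\ell^2$. Indeed, $\mathbb P(\|\mathbf y\|_2^2\ge Q_\ell)\ge6/24$, and (10) gives $\mathbb P(\|\mathbf y\|_2^2>24\sigma_\ell^2)\le4/24$. Given statement 1, Hoeffding's inequality shows that the first event has empirical frequency above $5/24$ and the second below $5/24$, except with probability $2e^{-t}$.

3. The estimator of the main group has squared error at most $900\,t\,2^\ell Q_\ell/r_\ell$. Given statement 1, this is Proposition 1 with $Q=8Q_\ell$, and it fails with probability at most $3e^{-t}$.

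Since $K+1\le5C_{\rm in}$ and $e^{-2L}\le1/(16C_{\rm in}^2)$, the total failure probability over all levels and pairs is at most $7(K+1)C_{\rm in}C_{\rm out}e^{-3L}\le\delta$. Outside this event, with $\hat\ell$ the selected level,

$$
|\widehat G_\star^{m,n}-\operatorname{tr}\mathbf A^{m,n}|^2\le900\,t\,\frac{2^{\hat\ell}\widehat Q_{\hat\ell}}{r_{\hat\ell}}=900\,t\min_\ell\frac{2^\ell\widehat Q_\ell}{r_\ell}\le900\cdot96\,\frac tr\min_\ell\frac{2^\ell\sigma_\ell^2}{\omega_\ell}.
$$

This proves (a).

(b) The weights sum to at most 1, and $2^{-\ell}\omega_\ell\ge2^{-K}/5\ge1/(80C_{\rm in})$. So (a) applies if $c'\ge80c$. We evaluate its minimum at three levels.

- At $\ell=0$ we have $\omega_0\ge1/5$, and the value is at most $5\sum_ka_{m,k}^2$.
- At $\ell=K$ we have $\omega_K\ge1/5$ and $R_{m,n}(2^{-K})=0$. The value is at most $80\,C_{\rm in}a_{m,n}^2$.
- Let $s$ be the number of $k$ with $a_{m,k}>a_{m,n}$, and take $\ell=\lceil\log_2(8(s+1))\rceil\le K$. These $s$ blocks are all deleted in $R_{m,n}(2^{-\ell})$, and $2^\ell\le16(s+1)$. The value is at most $80(K+1)\sum_k\min(a_{m,k}^2,a_{m,n}^2)$.

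Since $K+1=O(\log(2C_{\rm in}))$, this gives (6). ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The claimed bound is positive and does not depend on $N$. We may therefore assume $r\le N$.

*A random instance.* Let $\boldsymbol\Gamma$ have the shape of $\mathbf A$ and i.i.d. standard Gaussian entries. Independently, let the $\theta_{m,n}$ be i.i.d. centered Gaussians of variance $\sqrt N$. Set

$$
\mathbf M^{m,n}=\boldsymbol\Gamma^{m,n}+\theta_{m,n}\mathbf I_N,\qquad\mathbf A^{m,n}=\frac{a_n}{2N}\mathbf M^{m,n}.
$$

For large $N$, with probability at least $1-\delta$, all pairs $(m,n)$ satisfy

$$
\|\boldsymbol\Gamma^{m,n}\|_F\le\frac{3N}2,\qquad|\theta_{m,n}|\le\frac{\sqrt N}2,\qquad|\operatorname{tr}\boldsymbol\Gamma^{m,n}|\le\frac N{\sqrt{H_n}}.
$$

On this event $\|\mathbf A^{m,n}\|_F\le a_n$. Also, $2\operatorname{tr}(\mathbf A^{m,n})/a_n=\theta_{m,n}+\operatorname{tr}(\boldsymbol\Gamma^{m,n})/N$. Multiplying the algorithm's outputs by $2/a_n$ thus gives estimates that satisfy

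$$
|\widehat\theta_{m,n}-\theta_{m,n}|\le\frac3{\sqrt{H_n}}\quad\text{for all }m,n \tag{11}
$$

with probability at least $1-2\delta$. By averaging, we may fix the internal randomness of the algorithm and keep this success probability.

*The posterior.* The matrix $\mathbf A$ is $\mathbf M$ multiplied on the right by a known invertible diagonal matrix. We may therefore regard the algorithm as querying $\mathbf M$. By Gram–Schmidt, replacing redundant queries if necessary, we may take its queries $\mathbf v_1,\dots,\mathbf v_r$ to be orthonormal. Write $\mathbf v_{n,j}$ for their blocks. The $m$-th block of the $j$-th response is

$$
\mathbf b_{m,j}=\sum_n\theta_{m,n}\mathbf v_{n,j}+(\boldsymbol\Gamma\mathbf v_j)_m.
$$

Given $\theta$ and the first $j-1$ responses, the restriction of $\boldsymbol\Gamma$ to the orthogonal complement of $\mathbf v_1,\dots,\mathbf v_{j-1}$ is still standard Gaussian. This follows by induction from rotation invariance. In particular, $\boldsymbol\Gamma\mathbf v_j$ is conditionally standard Gaussian. The likelihood of the responses is thus proportional to

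$$
\exp\Big(-\frac12\sum_{m,j}\Big\|\mathbf b_{m,j}-\sum_n\theta_{m,n}\mathbf v_{n,j}\Big\|_2^2\Big).
$$

Given the responses, the rows $(\theta_{m,n})_n$ are therefore independent Gaussian vectors with a common precision matrix $\boldsymbol\Lambda$, where

$$
\Lambda_{nk}=N^{-1/2}\,1_{\{n=k\}}+\sum_j\mathbf v_{n,j}^\top\mathbf v_{k,j},\qquad\operatorname{tr}\boldsymbol\Lambda=r+C_{\rm in}N^{-1/2}.
$$

*The probability of success.* Under the posterior, reveal the entries of each row in order. The conditional variance of $\theta_{m,n}$ given the earlier entries is at least its variance given all other entries, which is $1/\Lambda_{nn}$. An interval of given length has the largest Gaussian mass when it is centered at the mean. So the posterior probability of (11) is at most

$$
\prod_n\mathbb P(|\xi|\le x_n)^{C_{\rm out}},\qquad x_n^2=\frac{9\Lambda_{nn}}{H_n},\qquad\xi\sim\mathcal N(0,1).
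$$

Applying the Cauchy–Schwarz inequality to $\frac12=\mathbb E[1_{\{\xi>x\}}e^{x\xi-x^2/2}]$ gives $\mathbb P(|\xi|>x)\ge\frac12e^{-x^2}$ for $x\ge0$. The product is thus at most $\exp(-\frac12C_{\rm out}\sum_ne^{-x_n^2})$.

For some sequence of responses, the posterior probability of (11) is at least $1-2\delta\ge e^{-3\delta}$. For that sequence, $\sum_ne^{-x_n^2}\le6\delta/C_{\rm out}$. Put $\pi_n=H_n/H$. By concavity of the logarithm,

$$
\log\frac{6\delta}{C_{\rm out}}\ge\log\sum_n\pi_n\frac{e^{-x_n^2}}{\pi_n}\ge-\sum_n\pi_nx_n^2-\sum_n\pi_n\log\pi_n.
$$

Multiplying by $H$ and rearranging gives

$$
9\big(r+C_{\rm in}N^{-1/2}\big)=\sum_nH_nx_n^2\ge\sum_nH_n\log\frac{C_{\rm out}H}{6\delta H_n}.
$$

For large $N$ this implies the theorem. ∎

*Proof of Corollary 1.* Let $x=C_{\rm out}/(6\delta)$, so that $x\ge2C_{\rm out}\ge2$. Then $e^L=24\,C_{\rm in}x\le12x^2\le x^6$. Theorem 3 now gives $r\ge\frac H{10}\log x\ge HL/60$.

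(a) Order the channels so that $a_1\ge a_2\ge\cdots$. Let $s=\lfloor1/(8p)\rfloor$, which is less than $C_{\rm in}$, and put $R=\sum_{k>s}a_k^2>0$. Then $R_n(p)\le R$ for all $n$, so

$$
H\ge\frac r{\kappa L}\sum_n\frac{a_n^2}{a_n^2/p+R}.
$$

If $a_{s+1}^2\ge pR$, each of the first $s+1$ terms is at least $p/2$, and the sum is at least $1/16$. Otherwise, each term with $n>s$ is at least $a_n^2/(2R)$, and the sum is at least $1/2$. In both cases $H\ge r/(16\kappa L)$, and so $\kappa\ge1/960$.

(b) Here $\sum_k\min(a_k^2,a_n^2)\le(n+1)a_n^2$. Therefore

$$
H\ge\frac r{\kappa L}\sum_{n=1}^{C_{\rm in}}\frac1{n+1}\ge\frac r{\kappa L}\log\Big(1+\frac{C_{\rm in}}2\Big).
$$

Together with $r\ge HL/60$, this proves the claim. ∎
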